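# Exchangeable Priors and Minimax Estimation of Normal Means with Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal mean, $p\ge3$, is to be estimated under quadratic loss, the covariance matrix $\Sigma$ and the loss matrix $Q$ being known and diagonal. Let $G$ be the Gini coefficient of the diagonal of $\Sigma Q\Sigma$, and put $k=p(1-G)$. Some exchangeable prior has a generalized Bayes estimator dominating the usual one if $k>8$, and none has if $k\le1.001$. An exchangeable proper prior gives a minimax estimator if $p(1-\sqrt G)^2>(p+4)/2$. No exchangeable prior gives an admissible minimax estimator if $1-G$ is below a positive absolute constant.

*Key words and phrases.* Admissible, minimax, exchangeable prior, unequal variances, Gini coefficient.

## 1. Introduction

Suppose $X\sim N_p(\theta,\Sigma)$, $p\ge3$, and the loss is $(\delta-\theta)^tQ(\delta-\theta)$. Throughout, $\Sigma$ and $Q$ are known, diagonal and positive definite. Number the coordinates so that the diagonal entries of $\Sigma Q\Sigma$ are $w_1\ge\dots\ge w_p$, and put $W=\sum w_i$.

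A *prior* is a nonzero measure, possibly infinite, whose marginal density $m$ is finite. Its estimator is $\delta(x)=x+\Sigma\nabla\log m(x)$. A prior is *exchangeable* if it is invariant under permutations of the coordinates. A minimax estimator is *nontrivial* if it differs from $X$.

Extending Strawderman (1971), Berger (1976) constructed admissible minimax estimators for every $\Sigma$ and $Q$, and proper Bayes ones when $p\ge5$. In the tails of his priors, the spread of $\theta_i$ is proportional to $w_i^{1/2}$. Yet the usual reason for combining estimation problems is a belief that the $\theta_i$ are exchangeable, whatever the sampling variances (Efron and Morris (1973)). This paper asks how far Berger's theorem survives when the prior must express that belief.

The closest earlier results concern normal hierarchies, and give minimaxity when a trace is large compared with a largest root. See Berger and Robert (1990), and Maruyama, Brown and George (2022), whose admissible estimator with spherical marginal is minimax for $Q=I$ when $W/w_1\ge(p+2)/2$. Such conditions go back to Bock (1975) and Brown (1975). Spherically symmetric priors cannot avoid them: as noted in Section 3, they need $W/w_1>2$ for nontrivial minimaxity and $W/w_1\ge(p+2)/2$ for admissible minimaxity. Tan (2015) obtains minimax estimators for all variances by approximately minimizing a Bayes risk over a restricted class, but these are not derived as posterior means.

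Among all exchangeable priors, the governing quantity turns out to be

$$k=\frac1W\sum_{i,j}\min(w_i,w_j)=\frac1W\sum_j(2j-1)w_j=p(1-G), \tag{1}$$

where $G=\sum_{i,j}|w_i-w_j|/(2pW)$ is the Gini coefficient. It can be large even when $W/w_1$ is close to 1. Section 2 constructs priors when $k$, or $k/p$, is large enough. Section 3 proves converses, up to absolute constants, for every exchangeable prior. Section 4 improves the constants when one weight dominates.

For example, let $Q=I$ and $\Sigma=\operatorname{diag}(v,1,\dots,1)$, with $v\ge1$ and $p$ large. The results are then as follows.

| Estimator sought | Spherical priors need | An exchangeable prior exists if | None exists if |
|---|---|---|---|
| Nontrivial minimax | $v<\sqrt{p-1}$ | $v\le0.37p$ | $v\ge1.52p$ |
| Admissible minimax, or proper Bayes minimax | $v<\sqrt2$ | $v\le0.3\sqrt p$ | $v\ge1.9\sqrt p$ |

The constants are not optimal, and the size of the risk reduction is not studied.

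The priors below limit the influence of any one coordinate, an idea found in Efron and Morris (1972) and Stein (1981). The converses rest on the connection with recurrence in Brown (1971). They use the device of moving the largest coordinates fastest, which Peres, Popov and Sousi (2013) applied to random walks. Analytically, the task is to estimate, uniformly in $p$, a scaling exponent of the kind defined by Armstrong, Sirakov and Smart (2011).

## 2. A class of exchangeable priors

Write $L=\sum w_i\partial_i^2$, $|a|_w^2=\sum w_ia_i^2$ and $|x|_1=\sum|x_i|$. The Euclidean norm is $|x|$. Unless called absolute, positive constants $c,C$ may depend on the problem and the prior.

Two known facts will be used. By Stein (1981), if the first two derivatives of $m$ are $O(m)$, then

$$R(\delta,\theta)-R(X,\theta)=E_\theta\big[2Lm/m-|\nabla m|_w^2/m^2\big]. \tag{2}$$

By Brown (1971), Theorem 5.1.1 and the accompanying recurrence tests, a generalized Bayes estimator with $\delta(x)-x$ bounded is

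- admissible if $m(x)\le C(1+|x|)^{2-p}$;
- inadmissible if $m(x)\ge c(1+|x|)^{-b}$ for some $b<p-2$.

This holds for every positive definite $Q$, since admissibility does not depend on $Q$ (a lemma of Shinozaki; see Rao (1976)).

Let $h\not\equiv0$ be odd, nondecreasing and continuously differentiable, with $h$ and $h'$ bounded. Define

$$g(z)=\exp\Big\{-\int_0^zh\Big\},\qquad u_s(\theta)=\int_1^\infty t^{-s-1}\prod_{i=1}^pg(\theta_i/t)\,dt,\quad s>0. \tag{3}$$

Under either of the prior densities $u_s$ and $u_s^2$, the $\theta_i$ are conditionally independent and identically distributed. Since $e^{-C|z|}\le g(z)\le Ce^{-c|z|}$, we have $u_s(\theta)\asymp(1+|\theta|)^{-s}$.

**LEMMA 1.** *Suppose that for some $\lambda,\beta>0$ and all $z\in R^p$,*

$$\sum_iw_i\{h(z_i)^2-h'(z_i)\}\le\lambda\Big\{\sum_iz_ih(z_i)-\beta\Big\}. \tag{4}$$

*Then $Lu_s\le-\lambda(\beta-s-2)u_{s+2}$.*

**PROOF.** Put $z_i=\theta_i/t$ and $P=\prod g(z_i)$. Then

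$$\partial_i^2P=t^{-2}\{h(z_i)^2-h'(z_i)\}P,\qquad t\,\partial_tP=P\sum_iz_ih(z_i).$$

Hence $Lu_s\le\lambda\int_1^\infty t^{-s-3}(t\,\partial_tP-\beta P)\,dt$. Integrate by parts and discard the negative boundary term at $t=1$. □

**THEOREM 1.**

(a) *If $k>8$, there is an exchangeable prior whose estimator dominates $X$, with $m(x)\asymp(1+|x|)^{2-k/4}$.*

(b) *If $p(1-\sqrt G)^2>(p+2)/2$, there is an exchangeable prior whose estimator is admissible and minimax.*

(c) *If $p(1-\sqrt G)^2>(p+4)/2$, the prior in* (b) *can be taken proper.*

**PROOF.** Put $T(n)=\sum_{j>n}w_j$ for $n=0,\dots,p$, and interpolate linearly. Let $r(y)$ be the inverse of $T$ on $[0,W]$, with $r=0$ for $y>W$ and $r=p$ for $y<0$. This function is bounded and Lipschitz, so

$$\eta'(z)=r\big(z\eta(z)\big),\qquad\eta(0)=0,$$

has a unique solution. The solution is odd and nondecreasing, and $\eta'(0)=p$.

For $a>0$, the inequality $\sum_j\min(a,w_j)\le an+T(n)$ holds for integers $n\in[0,p]$, and therefore for real $n\in[0,p]$. Take $a=w_i$ and $n=\eta'(z_i)$, so that $T(n)\le z_i\eta(z_i)$. Summing over $i$ gives

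$$\sum_i\{w_i\eta'(z_i)+z_i\eta(z_i)\}\ge kW. \tag{5}$$

For $z\ge0$, the function $y=z\eta$ has $y'\ge\eta$. Thus $(\eta^2/2)'\le r(y)y'$, and

$$\eta^2\le2\int_0^Wr(y)\,dy=2\int_0^pT(n)\,dn=kW. \tag{6}$$

By (5) and (6), $h=\eta/(2W)$ satisfies (4) with $\lambda=1$ and $\beta=k/4$. Take the prior density $u_s$ with $s=k/4-2$. Its first two derivatives are $O(u_s)$, and $Lu_s\le0$ by Lemma 1. Both properties pass to $m$ by convolution. Also $m\asymp u_s$, so $m$ is not constant. Part (a) follows from (2).

For (b) and (c), rescale $Q$ so that $W=p$. Then

$$\sum_i(w_i-1)_+=\tfrac12\sum_i|w_i-1|\le pG.$$

Take $h(z)=\nu\tanh z$ with $\nu>0$. The function $V=h^2-h'=\nu(\nu+1)\tanh^2z-\nu$ satisfies

$$V\le(\nu+1)zh-\nu,\qquad0\le V+\nu\le\nu(\nu+1).$$

Since $\sum w_iV(z_i)=\sum V(z_i)+\sum(w_i-1)\{V(z_i)+\nu\}$, condition (4) holds with

$$\lambda=\nu+1,\qquad\beta=p\{\nu/(\nu+1)-G\nu\}.$$

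The supremum of $\beta$ over $\nu$ is $p(1-\sqrt G)^2$. We can therefore choose $\nu$ and $s<\beta-2$ so that $2s>p-2$ in case (b), and $2s>p$ in case (c). By Lemma 1, $f=u_s^2$ satisfies

$$2Lf/f-|\nabla f|_w^2/f^2=4Lu_s/u_s\le-c(1+|x|)^{-2}. \tag{7}$$

Use the prior density $f(\theta/R)$. Its marginal satisfies $m(Rx)=f_R(x)$, where $f_R(x)=Ef(x+\xi/R)$ and $\xi\sim N(0,\Sigma)$.

Every derivative of $g$ is $O(g)$, so the derivatives of $f$ of order $j$ are $O((1+|x|)^{-2s-j})$. Apply the mean value theorem and the inequality $1+|x|\le(1+|x+y|)(1+|y|)$. They show that the derivatives of $f_R-f$ of order $j=0,1,2$ are $O(R^{-1}(1+|x|)^{-2s-j})$, uniformly in $R\ge1$.

For large $R$, the left side of (7) thus stays negative when $f$ is replaced by $f_R$. By (2), the estimator is minimax. Finally, $\nabla\log m$ is bounded and $m\asymp(1+|x|)^{-2s}$, so the estimator is admissible. The prior has finite mass when $2s>p$. □

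When $G=0$, the conditions in (b) and (c) reduce to Berger's $p\ge3$ and $p\ge5$.

## 3. Lower bounds for all exchangeable priors

No smoothness, sign symmetry or hierarchical form is assumed of the prior from here on.

**THEOREM 2.** *There is an absolute constant $C_0$ such that, if an exchangeable prior has a nontrivial minimax estimator $\delta$, then*

(a) $k>1.001$;

(b) $m(x)\ge c(1+|x|)^{-C_0k}$ *for some $c>0$;*

(c) *$\delta$ is inadmissible unless $C_0k\ge p-2$. In particular, it is inadmissible if $1-G<1/(3C_0)$.*

Together with Theorem 1(a), this shows that for $k\ge16$ the best possible decay exponent of $m$ lies between $k/8$ and $C_0k$.

Two lemmas are needed. The first replaces $m$, which need not be symmetric when the variances differ, by a symmetric function.

**LEMMA 2.** *Suppose a prior is invariant under a group of orthogonal matrices and has a nontrivial minimax estimator. For each $\gamma>2$ there is a smooth invariant function $F$, with $\nabla F$ and $F+\log m$ bounded, such that*

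$$\gamma LF>|\nabla F|_w^2. \tag{8}$$

*Consequently $u=e^{-F/\gamma}$ satisfies $Lu<0$ and $m\asymp u^\gamma$.*

**PROOF.** Put $\ell=-\log m$. The map $\Sigma^{-1}\delta$ is the gradient of the convex function $x^t\Sigma^{-1}x/2-\ell$. Hence, for $X\sim N(x,\Sigma)$,

$$(\delta(x)-x)^t\Sigma^{-1}(X-x)\le(\delta(X)-x)^t\Sigma^{-1}(X-x).$$

Take expectations of positive parts. The left side gives $|\Sigma^{-1/2}(\delta(x)-x)|/\sqrt{2\pi}$. The right side is bounded in $x$, by the Schwarz inequality and the boundedness of the risk. So $\nabla\ell$ is bounded.

The function $f=|\nabla\ell|_w^2$ is therefore bounded, continuous and not identically zero. With $\phi_\Sigma$ the $N(0,\Sigma)$ density, minimaxity says that

$$2L(\ell*\phi_\Sigma)\ge f*\phi_\Sigma. \tag{9}$$

Choose $a$ larger than all the variances, and let $\xi\sim N(0,aI-\Sigma)$. Define

$$\ell_0(x)=-\log Em(x+\xi),\qquad\ell_1(x)=E\ell(x+\xi).$$

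The function $\ell_0$ is invariant, because $Em(x+\xi)$ is the convolution of the prior with $\phi_{aI}$. With $D=\ell(x+\xi)-\ell(x)$,

$$0\le\ell_1(x)-\ell_0(x)\le E[D+e^{-D}-1]\le C\,E\Big[|\xi|^2e^{C|\xi|}\int_0^1f(x+t\xi)\,dt\Big]. \tag{10}$$

For $0<\varepsilon\le1$, let $\chi$ be the convolution of $\phi_{aI}$ with the probability density proportional to $\exp\{-\varepsilon(1+|x|^2)^{1/2}\}$. Then

$$|\partial_i\chi|\le\varepsilon\chi,\qquad|\partial_i^2\chi|\le2\varepsilon\chi,\qquad\chi(x+y)\le e^{|y|}\chi(x). \tag{11}$$

Put $F=\ell_0*\chi$, $F_1=\ell_1*\chi$ and $\bar f(x)=E(f*\chi)(x+\xi)$. The function $\bar f$ is positive and at most $\sup f$.

Since $\phi_\Sigma$ is a convolution factor of $\chi$, (9) gives $2LF_1\ge\bar f$. Jensen's inequality gives $|\nabla F_1|_w^2\le\bar f$. By (10) and (11), $(\ell_1-\ell_0)*\chi\le C\bar f$, with $C$ independent of $\varepsilon$. Putting the derivatives of $F_1-F$ on $\chi$, we obtain

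$$2LF\ge(1-C\varepsilon)\bar f,\qquad|\nabla F|_w^2\le(1+C\varepsilon)\bar f.$$

This gives (8) for small $\varepsilon$. Finally, $F-\ell$ is bounded, by (10) and because $\ell$ is Lipschitz. □

The lemma also justifies the statements about spherical priors in Section 1. For such a prior $u$ is radial. On the first axis, $Lu<0$ reads $(r^{d-1}u')'<0$, where $d=W/w_1$. Thus $u'\le-cr^{1-d}$ for $r\ge1$, and positivity forces $d>2$ and $u\ge cr^{2-d}$. Letting $\gamma\downarrow2$, we see that admissibility requires $2(d-2)\ge p-2$.

Call $x$ *ordered* if $|x_1|\ge\dots\ge|x_p|$. The next lemma smooths $|x|_1$ while keeping the curvature away from the coordinates with large weights.

**LEMMA 3.** *For each $R>0$ there is a nonnegative, permutation invariant $C^2$ function $\Psi$ with*

$$|x|_1-R\le\Psi\le|x|_1,\qquad|\partial_i\Psi|\le1,\qquad x_i\partial_i\Psi\ge0,$$

*such that at every ordered $x$ with $|x|_1\ge2R$:*

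(i) *for some $n\ge1$, $|\partial_i\Psi|=1$ for all $i\le n$, and $\sum_{i>n}|x_i|<2R$;*

(ii) $L\Psi\le60(k-1)W/R$.

**PROOF.** Let $H(t)$ equal $0$ for $t\le0$, $t^3-t^4/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$. Then $H$ is $C^2$, $0\le H''\le\frac32$ and $t-\frac12\le H(t)\le t_+$. Also $0<H'<1$ on $(0,1)$.

With $T(n)=\sum_{j>n}w_j$ as before, put

$$S=\sum_{n=1}^pT(n)=(k-1)W/2,\qquad\kappa=R/(52S).$$

Let $J$ be the least integer with $2^J\ge p$. For $0\le j<J$, set

$$t_j=\kappa T(2^j),\qquad s_{j+1}=2^{j+2}t_j.$$

The $t_j$ are positive and nonincreasing, so $s_{j+1}\le2s_j$. Monotonicity of $T$ gives $\sum2^jT(2^j)\le2S$, whence

$$\sum_{j=1}^Js_j\le2R/13. \tag{12}$$

Define levels by $b_{J-1}=0$ and $b_j=b_{j+1}+4t_j$. Put

$$\psi_j(z)=t_jH\big((|z|-b_j)/t_j\big),\qquad\Psi_j(x)=\sum_i\psi_j(x_i).$$

For $j\ge1$, let $D_j=\Psi_j-\Psi_{j-1}$. Its summand $\psi_j-\psi_{j-1}$ is nondecreasing in $|z|$ and vanishes for $|z|\le b_j$. Moreover,

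$$\psi_j-\psi_{j-1}\ \begin{cases}\le t_j/2&\text{if }|z|\le b_j+t_j,\\ \ge3.5\,t_{j-1}&\text{if }|z|\ge b_{j-1},\\ \le4.5\,t_{j-1}&\text{always.}\end{cases} \tag{13}$$

Starting from $\Phi_J=0$, define for $j=J-1,\dots,1$

$$a_j=(D_j+\Phi_{j+1})/s_j-6,\qquad\Phi_j=s_jH(a_j).$$

The required function is $\Psi=\Psi_0+\Phi_1$.

We have $D_j+\Phi_{j+1}-6.5s_j\le\Phi_j\le D_j+\Phi_{j+1}$. The upper inequality gives

$$\Psi\le\Psi_j+\Phi_{j+1},\qquad0\le j<J, \tag{14}$$

and in particular $\Psi\le|x|_1$. The lower one, with (12) and $\Psi_{J-1}\ge|x|_1-s_J$, gives $\Psi\ge|x|_1-R$.

Put $c_0=1$, $c_j=H'(a_1)\cdots H'(a_j)$ for $1\le j<J$, and $c_J=0$. The numbers $\omega_j=c_j-c_{j+1}$, $0\le j<J$, are nonnegative and sum to one. The chain rule gives

$$\partial_i\Psi=\sum_j\omega_j\psi_j'(x_i), \tag{15}$$

$$\partial_i^2\Psi=\sum_j\omega_j\psi_j''(x_i)+\sum_{j=1}^{J-1}\frac{c_{j-1}H''(a_j)}{s_j}\{\partial_i(D_j+\Phi_{j+1})\}^2. \tag{16}$$

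The bounds on $\partial_i\Psi$ follow from (15).

Now fix an ordered $x$ with $|x|_1\ge2R$. Call $j$ *active* if $\omega_j>0$. Let $N_j$ count the coordinates with $|x_i|>b_j$, and let $n_j$ count those with $|x_i|\ge b_j+t_j$. We claim that for every active $j$,

$$\sum_{i>n_j}|x_i|<2R\qquad\text{and}\qquad n_j\ge2^j. \tag{17}$$

First note that

$$\Phi_{j+1}\le s_{j+1}/2,\qquad N_j\le8\cdot2^j. \tag{18}$$

For $j=J-1$ this is immediate. For smaller active $j$ we have $a_{j+1}<1$. This gives the first inequality and also $D_{j+1}<7s_{j+1}=28\cdot2^jt_j$, so the second follows from (13).

By (14) and (18),

$$|x|_1-R\le\sum_{i\le n_j}|x_i|+N_jt_j/2+s_{j+1}/2\le\sum_{i\le n_j}|x_i|+\tfrac32s_{j+1}.$$

With (12), this proves the first part of (17). It also shows that $n_j\ge1$, which is the second part when $j=0$.

If $j\ge1$ is active, then $a_j>0$, so $D_j>6s_j-\Phi_{j+1}\ge5s_j$. On the other hand, (13) and (18) give

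$$D_j\le4.5\,t_{j-1}n_j+N_jt_j/2\le4.5\,t_{j-1}n_j+2s_j.$$

Hence $4.5\,n_j>6\cdot2^j$, and (17) is proved.

Part (i) follows from (15) and (17), on taking $n=n_j$ for the smallest active $j$.

For (ii), multiply (16) by $w_i$ and sum over $i$. For active $j$, (17) gives

$$\sum_iw_i\psi_j''(x_i)\le\tfrac32T(n_j)/t_j\le3/(2\kappa).$$

The $j$th term of the second sum in (16) vanishes unless $j-1$ is active. Furthermore,

$$|\partial_i(D_j+\Phi_{j+1})|\le\sum_{l=j}^{J-1}|\partial_iD_l|\le1-|\psi_{j-1}'(x_i)|,$$

which is zero for $i\le n_{j-1}$. That term therefore contributes at most $\frac32T(2^{j-1})/s_j=3/(2^{j+2}\kappa)$. Altogether $L\Psi\le9/(4\kappa)=117S/R$, which implies (ii). □

**PROOF OF THEOREM 2.** Take $u$ from Lemma 2 with $\gamma=3$. We use the following comparison principle. Let $v$ be $C^2$ and permutation invariant, with $Lv\ge0$ at the ordered points of a permutation invariant open set. Then $u-v$ has no local minimum in that set. Indeed, such a point could be permuted to an ordered one, where $L(u-v)<0$.

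To prove (a), suppose $k\le1.001$. Then $w_1\ge W-S\ge0.9995W$. At ordered points with $|x|_1\ge2R$, Lemma 3 gives

$$L\Psi\le0.06W/R\le|\nabla\Psi|_w^2/(16R).$$

Hence $Lv\ge0$ at those points, where

$$v=\frac{e^{-\Psi/(16R)}-e^{-17/16}}{e^{-1/16}-e^{-17/16}}.$$

This function is at most 1 on $|x|_1=2R$ and at most 0 on $|x|_1=18R$. For $|x|_1\le6R$ it is at least $(e^{-5/16}-e^{-1})/(1-e^{-1})>\frac12$.

Let $\mu(r)=\min\{u(x):|x|_1\le r\}$. Comparison on $2R\le|x|_1\le18R$ gives $u\ge\mu(18R)+\{\mu(2R)-\mu(18R)\}v$ there. Therefore

$$\mu(6R)\ge\tfrac12\{\mu(2R)+\mu(18R)\}\qquad\text{for all }R>0.$$

The sequence $\mu(3^i)$, indexed by all integers, is concave and bounded, and hence constant. So $u$ has a global minimum at 0, contradicting $Lu(0)<0$.

To prove (b), put

$$\Lambda=R\,H(\Psi/R-2)+k|x|^2/R.$$

The first term vanishes for $|x|_1\le2R$ and has gradient $\nabla\Psi$ for $|x|_1\ge4R$. By Lemma 3, $L\Lambda\le62kW/R$ at every ordered point. Let

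$$K_r=\{x:|x|_1\le r,\ k|x|^2\le r^2\}.$$

We show that $|\nabla\Lambda|_w^2\ge W/2$ at ordered points outside $K_{4R}$.

Put $l=\lceil k\rceil$, so that $l\le\min(p,2k)$. Since $lT(l)\le S$, we have $w_1+\dots+w_l\ge W/2$. The partial derivatives of the two terms of $\Lambda$ never have opposite signs. Chebyshev's sum inequality thus gives

$$|\nabla\Lambda|_w^2\ge\frac{4k^2}{R^2}\sum_{i\le l}w_ix_i^2\ge\frac{kW}{R^2}\sum_{i\le l}x_i^2.$$

Suppose $|\nabla\Lambda|_w^2<W/2$. Then $k\sum_{i\le l}x_i^2<R^2/2$, and so $\sum_{i\le l}|x_i|<R$. If $|x|_1\ge4R$, the integer $n$ of Lemma 3(i) must exceed $l$, which would give $|\nabla\Lambda|_w^2\ge W/2$. Hence $|x|_1<4R$, and

$$k|x|^2\le R^2/2+k|x_l|\,|x|_1<5R^2.$$

Thus $x\in K_{4R}$, as required.

It follows that $v=\exp\{-124k\Lambda/R\}$ has $Lv\ge0$ at ordered points outside $K_{4R}$. Also $v\le1$, and $v\to0$ at infinity. By comparison, $u\ge v\min_{K_{4R}}u$ everywhere. Since $\Lambda\le72R$ on $K_{8R}$,

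$$\min_{K_{8R}}u\ge e^{-8928k}\min_{K_{4R}}u.$$

Iterating over $R=1,2,4,\dots$ and using $m\asymp u^3$ proves (b). Part (c) follows from (b) and Brown's criterion, $\delta(x)-x$ being bounded by the proof of Lemma 2. □

## 4. One dominant weight

The constants in Theorem 2 are poor. A different argument gives good ones in the example of Section 1. Put $B=\sum_{j\ge2}(w_j/w_1)^{1/2}$.

**THEOREM 3.** *Suppose an exchangeable prior has a nontrivial minimax estimator $\delta$. Then*

(a) $B>0.66$;

(b) *$\delta$ is inadmissible unless $(4e/\pi)B^2\ge p-2$.*

**PROOF.** Take $F$ and $u$ from Lemma 2. By symmetry, (8) holds for every rearrangement of the weights.

Fix $y\ge0$ and $x\ne0$, put $N=|x|_1$, and run the following process $Y$ from $x$. At all times the coordinates hold a rearrangement of the weights, which serve as their variance rates, and they are driven by independent Brownian motions. A coordinate *retires* when it first equals zero. It then keeps the smallest weight not held by another retired coordinate, and moves as a fresh Brownian motion without drift. The unretired coordinates hold the remaining weights in order of their indices. Each drifts toward zero at $y/N$ times its weight.

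Let $\tau$ be the last retirement time, and let $A(t)$ be the integral up to time $t$ of the total unretired weight. On the time scale $A$, the sum of $|Y_i|$ over unretired coordinates is a Brownian motion started at $N$ with drift $-y/N$. Hence $A(\tau)=N^2\zeta$, where $\zeta$ is distributed as the time a Brownian motion with drift $-y$ takes to go from 1 to 0.

The weight $w_1$ is held by an unretired coordinate until $\tau$, so $\tau\le N^2\zeta/w_1$. The motions after retirement are independent of the retirement times. Therefore

$$|Y(\tau)|_1\le N\xi,\qquad\xi=\zeta^{1/2}\sum_{j\ge2}(w_j/w_1)^{1/2}|Z_j|,$$

where the $Z_j$ are standard normal and independent of each other and of $\zeta$. The law of $\xi$ does not depend on $x$. Restarting repeatedly gives points $x^{(n)}$ with $|x^{(n)}|_1\le|x|_1\xi_1\cdots\xi_n$, the $\xi_i$ being independent copies of $\xi$.

For (a), take $y=0$. Then $\zeta$ is distributed as $Z_2^{-2}$, so $E\log\zeta=\gamma_0+\log2$, where $\gamma_0$ is Euler's constant. By Jensen's inequality,

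$$E\log\xi\le\log B+\tfrac12\log(4e^{\gamma_0}/\pi).$$

This is negative if $B\le0.66$, and then $x^{(n)}\to0$ almost surely. Since $u(Y)$ is a positive supermartingale, Fatou's lemma gives $u(x)\ge u(0)$ for every $x$. This contradicts $Lu(0)<0$.

For (b), take $y=2eB^2/\pi$. Then $E\zeta=1/y$, so $E\xi\le e^{-1/2}$. By (8) and completion of squares, the drift of $F(Y)$ is at least $-\gamma y^2A'(t)/(2N^2)$. As $\nabla F$ is bounded and $E\tau<\infty$, Itô's formula gives $F(x)\le EF(Y(\tau))+\gamma y/2$. After $n$ steps,

$$F(x)\le F(0)+Ce^{-n/2}|x|_1+n\gamma y/2.$$

For $|x|_1\ge1$, choose $n=\lceil2\log|x|_1\rceil$. This yields $m(x)\ge c(1+|x|)^{-\gamma y}$. Since $\gamma>2$ is arbitrary, Brown's criterion shows that $\delta$ is inadmissible when $2y<p-2$. □

In the example of Section 1, $w=(v^2,1,\dots,1)$, so

$$k-1=\frac{p(p-1)}{v^2+p-1},\qquad G=\frac{(p-1)(v^2-1)}{p(v^2+p-1)},\qquad B=\frac{p-1}{v}.$$

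A proper Bayes minimax estimator is admissible, so the last two columns of the table follow from Theorems 1 and 3.

Theorem 3 does not replace Theorem 2 in general. If $w_1=1$ and $w_j=\varepsilon/(j^2\log p)$ for $j\ge2$, with $\varepsilon$ small and fixed, then $k-1\le2\varepsilon$ while $B\to\infty$ as $p\to\infty$.
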